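# The Optimal Rate of Projected Stochastic Approximation with Predetermined Gains at a Sharp Corner

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $X_{n+1}=\Pi_G(X_n+a_nb(X_n,\xi_n))$ on a convex body $G$, where the mean field drives the iterates into a corner $\theta$ at a speed bounded away from zero. The noise is i.i.d., bounded, non-degenerate, and able to push the iterate off $\theta$. We determine how fast the last iterate can converge when the gains $a_n$ are chosen in advance. Over nonincreasing gains, the best accuracy attainable within $n$ steps, with a fixed small probability of failure, is $\exp[-(\kappa+o(1))n/\log n]$. The best mean error is $\exp[-(1+o(1))\sqrt{2\kappa n}]$. The constant $\kappa$ is the infimum of a weighted Dupuis–Kushner action on the tangent cone. Arbitrary positive gains can at most change the constant, and they cannot change it at a non-obtuse corner, such as a vertex of a box or of the standard simplex. In particular, for every predetermined sequence of positive gains, linear convergence has probability zero.

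## I. Introduction

Let $G\subset\mathbb R^d$ be compact and convex with nonempty interior, and write $\Pi_G$ for the Euclidean projection onto it. We study

$$X_{n+1}=\Pi_G\big(X_n+a_nb(X_n,\xi_n)\big),\qquad X_0=x\in G,\tag{1.1}$$

with deterministic gains $a_n>0$.

When the limit $\theta$ lies on $\partial G$, the usual linearization does not give a rate of convergence. Dupuis and Kushner [1] proposed large deviations estimates as a substitute and as a means of comparing algorithms. They found the action functional for constant gains and for $a_n=n^{-\alpha}$ [1, Section 7.3]. This raises the question of how far (1.1) can be improved by the choice of gains. We answer it when $\theta$ is a sharp corner, as is the unique solution of a linear program.

The known results at such points are mainly upper bounds. For small constant gains the error has the order of the gain (Pflug [2]). Law, Walton and Yang [3] obtain exponential tails on that scale, and mean error $O(1/n)$ for gains of order $1/n$. Geometrically decreasing gains, which go back to Shor and Goffin [4], do much better. Put $\ell=\log(1/\delta)$. The restarted methods of Xu, Lin and Yang [5] and of Davis, Drusvyatskiy and Charisopoulos [6] reach accuracy $\delta$ with probability $1-p$ in $O(\ell\log(\ell/p))$ steps, and [5] reaches mean error $\delta$ in $O(\ell^2)$ steps. A result of the first kind for (1.1) itself is in [3]. These rates are customarily called linear, the factor $\log\ell$ notwithstanding.

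The authors of [3] remark that asymptotic optimality in this regime appears to be open, and they expect large deviations to decide it. Related work treats other regimes: step schedules for least squares in [7], and failure exponents at a fixed accuracy in [8].

Fix $x\ne\theta$. Let $N(\delta,p)$ be the least $n$ for which some gains give $P_x\{|X_n-\theta|>\delta\}\le p$. Let $M(\delta)$ be the least $n$ for which some gains give $E_x|X_n-\theta|\le\delta$. The gains may depend on $\delta$, $p$ and all the data of the problem. Write $N^\downarrow$ and $M^\downarrow$ when they must be nonincreasing. For bounded i.i.d. noise and under (A1)–(A3) below, we prove that

$$N^\downarrow(\delta,p)\sim\frac{\ell\log(\ell/p)}{\kappa},\qquad M^\downarrow(\delta)\sim\frac{\ell^2}{2\kappa}\tag{1.2}$$

as $\delta\to0$, uniformly over sufficiently small $p$. The quantities $N$ and $M$ have the same orders, and at non-obtuse corners they have the same constants. The lower bounds and the constant $\kappa$ are the new part. They hold for each individual problem satisfying the assumptions.

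The mechanism is as follows. An iterate whose distance from $\theta$ is large compared with the sum of the remaining gains cannot return. While that sum falls from $1$ to $\delta$, the noise has an opportunity at each of about $\ell$ scales to strand the iterate in this way. The action needed at one scale depends on the gains. Its integral over all scales depends only on the number of steps.

Section II gives the assumptions and defines $\kappa$. Sections III and IV contain estimates for the discrete paths and for the action. Gains attaining (1.2) are constructed in Section V. Section VI proves the lower bounds, including an almost sure one. Section VII computes $\kappa$ for boxes and discusses the restrictions.

## II. Assumptions and the Constant $\kappa$

Take $\theta=0\in G$. The $\xi_j$ are i.i.d., and $\mathcal F_j=\sigma(\xi_i,\ i<j)$. The function $b$ is measurable, $|b|\le B$, and $b(\cdot,\xi)$ has Lipschitz constant $\Lambda$ for every $\xi$. Put

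$$\bar b(x)=Eb(x,\xi_0),\qquad \zeta_j=b(0,\xi_j),\qquad \bar v=E\zeta_0 .$$

The tangent cone $K$ is the closure of $\bigcup_{s>0}sG$. Its polar $K^\circ$ is the set of points that $\Pi_G$ maps to $0$. The following assumptions hold throughout.

**(A1) Sharpness.** There is $\mu>0$ such that $\langle\bar b(x),x\rangle\le-\mu|x|$ for all $x\in G$.

**(A2) Non-degeneracy.** The covariance of $\zeta_0$ is positive definite.

**(A3) No sure capture.** $P\{y+b(x,\xi_0)\notin K^\circ\}>0$ for all $x\in G$ and $y\in K$.

Condition (A1) holds if $-\bar b$ is the gradient of a convex function and $\bar v\in\operatorname{int}K^\circ$. Condition (A3) holds if, for each $x$, the origin is interior to the convex hull of the support of $b(x,\xi_0)$. Some condition like (A3) is needed, since one step solves the problem if $x+a_0b(x,\xi_0)\in K^\circ$ almost surely.

Call $K$ *non-obtuse* if $K=\{y:\langle e_s,y\rangle\ge0,\ s\le d\}$, where $e_1,\dots,e_d$ are linearly independent and $\langle e_s,e_t\rangle\le0$ for $s\ne t$. This covers the vertices of boxes, of the simplex $\{x\ge0,\ \sum x_i\le1\}$, and of their products.

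Define

$$H(\alpha)=\log Ee^{\langle\alpha,\zeta_0\rangle},\qquad H_0(\alpha)=H(\alpha)-\langle\alpha,\bar v\rangle,\qquad L(v)=\sup_\alpha[\langle\alpha,v\rangle-H(\alpha)].$$

Let $U$ be the convex hull of the support of $\zeta_0$. Then $L=\infty$ off $U$, $L(\bar v)=0$, and $\bar v\in\operatorname{int}U$. Hoeffding's lemma gives

$$L(v)\ge|v-\bar v|^2/(2B^2).\tag{2.1}$$

For $v\in\operatorname{int}U$, an exponential tilt of the law of $\xi_0$ gives $\zeta_0$ the mean $v$ and has relative entropy $L(v)<\infty$.

Let $\mathcal V_T$ be the set of measurable $v:[0,T]\to\mathbb R^d$ with $|v|\le B$. The norm $\|v\|_T=\sup_{t\le T}|\int_0^tv|$ induces the weak $L^2$ topology on $\mathcal V_T$ and makes it compact. For $y\in K$ and $v\in\mathcal V_T$, the projected equation

$$\phi(0)=y,\qquad\phi(t)\in K,\qquad\langle v(t)-\dot\phi(t),z-\phi(t)\rangle\le0\quad(z\in K,\ \text{a.e. }t)\tag{2.2}$$

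has a unique absolutely continuous solution $\phi(t;y,v)$, and $|\dot\phi|\le B$ [9]. Since $K$ is a cone, (2.2) is preserved when time and space are scaled by the same factor.

By (A1), $\langle\bar v,y\rangle\le-\mu|y|$ on $K$. In particular $\mu\le B$, and $0$ is absorbing when $v\equiv\bar v$. Taking $z=0$ and $z=2\phi$ in (2.2) gives $\langle\dot\phi,\phi\rangle=\langle v,\phi\rangle$. Hence

$$\frac{d}{dt}|\phi|\le-\mu+|v-\bar v|\qquad\text{where }\phi\ne0.\tag{2.3}$$

Finally, set

$$J_T(v)=\int_0^T\frac{L(v(t))}{1-t}\,dt,\qquad J=J_1,\qquad\kappa=\inf\{J(v):v\in\mathcal V_1,\ \phi(1;0,v)\ne0\}.\tag{2.4}$$

Minimizing $L$ over the velocities that produce a given path yields the integrand of [1] for the set $K$. Thus $\kappa$ is the least action, with weight $1/(1-t)$, needed to start at the vertex and be elsewhere at time $1$.

For $T<1$, duality for convex integrals gives

$$J_T(v)=\sup_\alpha\Big[\int_0^T\langle\alpha,v-\bar v\rangle\,dt-\Phi(\alpha)\Big],\qquad\Phi(\alpha)=\int_0^T\frac{H_0((1-t)\alpha(t))}{1-t}\,dt.\tag{2.5}$$

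Continuous functions $\alpha$ suffice because $H_0$ is Lipschitz. In particular, $J_T$ and $J$ are lower semicontinuous.

## III. Estimates for the Discrete Paths

The first lemma is a rescaled form of the standard convergence of projection schemes; compare [1, Theorem 3].

**Lemma 1.** *(a) The map $(y,v)\mapsto\phi(\cdot\,;y,v)$ is continuous from $K\times\mathcal V_T$ to $C[0,T]$.*

*(b) Given $T,C,\varepsilon>0$, there is $h>0$ with the following property. Let $0<R\le h$, and let $0=t_0<\dots<t_{k-1}<T\le t_k$ have mesh at most $h$. Suppose that*

$$x_{l+1}=\Pi_G\big(x_l+R(t_{l+1}-t_l)u_l\big),\qquad|u_l|\le B,\qquad x_0\in G,\quad|x_0|\le CR.$$

*Let $u=u_l$ on $[t_l,t_{l+1})$, and let $\psi$ interpolate the values $\psi(t_l)=x_l/R$ linearly. If $v\in\mathcal V_T$ and $\|u-v\|_T\le h$, then $|\psi-\phi(\cdot\,;x_0/R,v)|\le\varepsilon$ on $[0,T]$. The same holds with $K$ in place of $G$.*

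**Proof.** Suppose (b) fails along a sequence with $h\to0$. We have $|\dot\psi|\le B$. Along a subsequence, $x_0/R\to y$, both $u$ and $v$ converge weakly to some $v^*$, and $\psi\to\psi^*$ uniformly with weak convergence of the derivatives.

Fix $z\in\bigcup_{s>0}sG$. Eventually $Rz\in G$, and the projection inequality gives

$$\langle u(t)-\dot\psi(t),\,z-\psi(t_{l+1})\rangle\le0\qquad(t_l<t<t_{l+1}).$$

Integrate over any subinterval of $[0,T]$ and pass to the limit. Using a countable set of such $z$ that is dense in $K$, we obtain (2.2). Thus $\psi^*=\phi(\cdot\,;y,v^*)$.

The same passage to the limit in (2.2) itself proves (a). The two limits together contradict the failure of (b). The argument applies unchanged to $K$. Q.E.D.

If $c\in\operatorname{int}K$, then $sc\in\operatorname{int}G$ for some $s>0$. So $\Pi_Gz+sc\in G$ whenever $\Pi_Gz$ is near $0$. The projection inequality then gives a number $\rho(c)>0$ such that

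$$\langle c,\Pi_Gz\rangle\ge\langle c,z\rangle\qquad\text{whenever }|\Pi_Gz|\le\rho(c).\tag{3.1}$$

**Lemma 2.** *There are $m\in(0,B]$, $q\in(0,\frac12]$ and $s_0\in(0,1]$, independent of the gains, with the following property. Let $i<j$ and $s=a_i+\dots+a_{j-1}$. If $s\le s_0$ or $j=i+1$, then*

$$P\{|X_j|\ge m\min(s,s_0)\mid\mathcal F_i\}\ge q^{\,j-i}.$$

**Proof.** By (A3), the Lipschitz condition and compactness, there are $m,q$ and finitely many unit vectors in $\operatorname{int}K$ such that, for each $x\in G$ and each $y\in K$ with $|y|\le2B$, one of these vectors $c$ satisfies

$$P\{\langle c,y+b(x,\xi_0)\rangle\ge2m\}\ge q.$$

Let $\rho_*$ be the least of their $\rho(c)$. Choose $s_0$ with $3Bs_0\le\rho_*$ and $\Lambda Bs_0\le m$.

If $|X_i|>2Bs$, then $|X_j|\ge Bs$ surely. Otherwise choose $c$ for $x=X_i$ and $y=X_i/s$. With conditional probability at least $q^{j-i}$, we have $\langle c,y+b(X_i,\xi_l)\rangle\ge2m$ for all $i\le l<j$. Work on this event.

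If $s\le s_0$, then $|X_l|\le\rho_*$ and $\Lambda|X_l-X_i|\le m$ for $i\le l\le j$. By (3.1),

$$|X_j|\ge\langle c,X_j\rangle\ge\sum_{l=i}^{j-1}a_l\langle c,y+b(X_l,\xi_l)\rangle\ge ms.$$

If $j=i+1$, then (3.1) gives either $|X_j|>\rho_*\ge ms_0$ or $|X_j|\ge2ms$. Q.E.D.

## IV. Properties of $\kappa$

We first show that a path with action below $\kappa$ returns to the vertex with time to spare.

**Lemma 3.** *(a) $\mu^2/B^2\le\kappa<\infty$.*

*(b) For $0<\lambda<\kappa$ there are $\eta\in(0,1)$ and $T\in(\frac12,1)$ with the following property. If $y\in K$, $|y|\le\eta$ and $J_T(v)\le\lambda$, then $\phi(\cdot\,;y,v)$ vanishes somewhere in $[\frac12,T]$.*

**Proof.** *Part 1.* Suppose $\phi(1;0,v)\ne0$, and let $1-s$ be the last zero of the path. By (2.3), (2.1) and the Cauchy–Schwarz inequality,

$$\mu s\le\int_{1-s}^1|v-\bar v|\,dt\le Bs\,J(v)^{1/2}.$$

This gives the lower bound in (a).

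By (A2) and (A3), there are $w\in\operatorname{int}U$ and $c\in K$ with $\langle c,w\rangle>0$. Let $v=w$ until a time close to $1$, and $v=\bar v$ afterwards. Then $J(v)<\infty$. Taking $z=\phi+c$ in (2.2) gives $\langle c,\phi(1;0,v)\rangle\ge\int_0^1\langle c,v\rangle\,dt>0$. So $\kappa<\infty$.

*Part 2.* Suppose (b) fails. Then there are $y_k\to0$, $T_k\to1$ and $v_k$ with $J_{T_k}(v_k)\le\lambda$ whose paths $\phi_k$ have no zero in $[\frac12,T_k]$. Set $v_k=\bar v$ after $T_k$. Pass to a subsequence along which $v_k\to v$ in $\mathcal V_1$ and the measures $\pi_k(dt)=L(v_k)\,dt/(1-t)$ converge weakly on $[0,1]$ to a finite measure $\pi$. Then $J(v)\le\lambda$ and $\phi_k\to\phi=\phi(\cdot\,;0,v)$.

Let $I_s=[1-s,1-s/2]$ with $s\le\frac12$. For large $k$, (2.3) and (2.1) give

$$|\phi_k(1-s)|\ge\frac{\mu s}{2}-\int_{I_s}|v_k-\bar v|\,dt\ge\frac{\mu s}{2}-Bs\,\pi_k(I_s)^{1/2}.$$

Now $\limsup_k\pi_k(I_s)\le\pi([1-s,1))$, which tends to $0$ with $s$. Hence $|\phi(1-s)|\ge\mu s/4$ for all small $s$.

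Put $\beta=\mu/(8B)$ and $\tau=1-s+\beta s$. Use the velocity $v$ until time $1-s$, and $\bar v$ from then until $\tau$. The resulting path has norm at least $\mu s/8$ at time $\tau$. Rescaling $[0,\tau]$ to $[0,1]$ gives

$$\kappa\le\int_0^{1-s}\frac{L(v(t))}{\tau-t}\,dt.$$

On this interval $\tau-t\ge\beta(1-t)$. Dominated convergence as $s\to0$ yields $\kappa\le J(v)\le\lambda$, a contradiction. Q.E.D.

Conversely, slightly more action than $\kappa$ suffices to miss the vertex from every initial point.

**Lemma 4.** *For $\lambda>\kappa$ there are $m_1\in(0,B]$ and a step function $v$ on $[0,1]$, with rational jump times and values in $\operatorname{int}U$, such that $J(v)<\lambda$ and*

$$\max\{|\phi(1;y,\bar v)|,\ |\phi(1;y,v)|\}\ge m_1\qquad\text{for all }y\in K.\tag{4.1}$$

**Proof.** Take $w$ with $J(w)<\lambda$ and $\phi(1;0,w)\ne0$. Replace it by $\bar v$ near $t=1$, average it over the cells of a fine uniform partition, and move its values slightly toward $\bar v$. By Lemma 1(a) and the convexity of $L$, both properties are preserved. So we may take $w$ to be a step function of the required type.

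For small rational $\varepsilon>0$, put $\tau=(1+\varepsilon/2)/(1+\varepsilon)$. Define

$$v(t)=(1+\varepsilon)\bar v\quad(t<\tau),\qquad v(t)=w\Big(\frac{t-\tau}{1-\tau}\Big)\quad(t\ge\tau).$$

Since $\bar v\in\operatorname{int}U$, we have $L((1+\varepsilon)\bar v)=O(\varepsilon)$. Thus $J(v)=J(w)+O(\varepsilon\log(1/\varepsilon))<\lambda$.

Note that $\phi(\tau;y,v)=\phi(1+\varepsilon/2;y,\bar v)$. If this point is $0$, then $\phi(1;y,v)=(1-\tau)\phi(1;0,w)$, a nonzero vector independent of $y$. If it is not $0$, then (2.3) gives $|\phi(1;y,\bar v)|\ge\mu\varepsilon/2$. Q.E.D.

## V. Gains Which Attain the Rate

From now on, $r_j$ denotes a positive sequence with $r_j-r_{j+1}=a_j$. It measures the gain still available at step $j$.

**Lemma 5.** *For $0<\lambda<\kappa$ there are $\eta,\sigma,\rho\in(0,1)$ and $\bar\gamma\in(0,\frac12]$ with the following property. Suppose that $r_j\le\rho$, that $k$ is the first index with $r_k\le\sigma r_j$, and that $a_i\le\gamma r_i$ for $j\le i<k$, where $\gamma\le\bar\gamma$. Then the event*

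$$F_j=\{|X_j|\le\eta r_j,\ \text{ and }|X_i|>\eta r_i\text{ for all }j<i\le k\}$$

*has probability at most $e^{-\lambda/\gamma}$.*

**Proof.** Fix $\lambda'\in(\lambda,\kappa)$. Take $\eta,T$ from Lemma 3(b) for $\lambda'$, and put $\sigma=1-T$. Take $h$ from Lemma 1 with $C=1$ and $\varepsilon=\eta\sigma/2$. Set $R=r_j$ and $t_i=1-r_i/R$. Define $u=b(X_i,\xi_i)$ and $z=\zeta_i$ on $[t_i,t_{i+1})$.

On $F_j$ we have $|X_i|\le(1+B)\rho$ for $i\ge j$. Choose $\rho\le h$ so small that this forces $\|u-z\|_T\le h/2$. Require also $\bar\gamma\le h$ and $B\bar\gamma\le\eta\sigma/2$.

Suppose that $F_j$ occurs and that $z$ is within $h/2$ of the set $\{J_T\le\lambda'\}$. By Lemmas 1 and 3(b), the interpolated path satisfies $|\psi(t)|\le\eta\sigma/2$ at some $t\in[\frac12,T]$. Let $i$ be the last index with $t_i\le t$. Then $j<i\le k$ and $|X_i|\le\eta\sigma R\le\eta r_i$, a contradiction.

So on $F_j$ the function $z$ lies in a fixed compact subset of $\mathcal V_T$ on which $J_T>\lambda'$. By (2.5), this subset is covered by finitely many sets of the form

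$$\Big\{v:\int_0^T\langle\alpha,v-\bar v\rangle\,dt>\lambda'+\Phi(\alpha)\Big\},\qquad\alpha\text{ continuous}.$$

Fix one such $\alpha$. Let $\Delta_i$ be the length of $[t_i,t_{i+1}]\cap[0,T]$, and let $\alpha_i$ be the mean of $\alpha$ there. We have $\Delta_i\le\gamma(1-t_i)$, and $H_0$ is convex with $H_0(0)=0$. Therefore

$$\gamma\log E\exp\Big(\frac1\gamma\int_0^T\langle\alpha,z-\bar v\rangle\,dt\Big)=\gamma\sum_iH_0\Big(\frac{\Delta_i\alpha_i}{\gamma}\Big)\le\sum_i\Delta_i\frac{H_0((1-t_i)\alpha_i)}{1-t_i}.$$

The right side tends to $\Phi(\alpha)$ as $\gamma\to0$, uniformly over the admissible gains. The exponential Chebyshev inequality and the finite cover give $P(F_j)\le\exp[-(\lambda'-o(1))/\gamma]$. It remains to decrease $\bar\gamma$. Q.E.D.

**Theorem 1.** *Assume (A1)–(A3), and let $0<\lambda<\kappa$.*

*(a) There are $C$ and $n_0$ such that, for each $p\in(0,1)$, some nonincreasing gain sequence satisfies, for all $x\in G$,*

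$$P_x\Big\{|X_n|\le C\exp\Big(-\frac{\lambda n}{\log((n+n_0)/p)}\Big)\ \text{ for all }n\Big\}\ge1-p.$$

*(b) As $\delta\to0$, there are nonincreasing gains and $n\le(1+o(1))\log^2(1/\delta)/(2\lambda)$ such that $E_x|X_n|\le\delta$ for all $x\in G$.*

**Proof.** *Part 1. A family of gains.* Apply Lemma 5 with some $\lambda'\in(\lambda,\kappa)$ in place of $\lambda$. Put $D=\max_G|x|$ and $\varepsilon=\eta\rho/2$, and set

$$r_0=\rho+\frac{2D}{\mu},\qquad\rho_1=\min\Big\{\rho,\ \frac{\mu\varepsilon}{3B^2},\ \frac{\varepsilon^2}{288B^2r_0\lambda'}\Big\}.$$

Given $\gamma_j\in(0,\bar\gamma]$ with $\sum\gamma_j=\infty$, define

$$a_j=\gamma_j\min(r_j,\rho_1),\qquad r_{j+1}=r_j-a_j.\tag{5.1}$$

Then

$$\sum_{j<n}\gamma_j\le\int_{r_n}^{r_0}\frac{ds}{\min(s,\rho_1)}\le\log\frac{r_0}{r_n}+\frac{r_0}{\rho_1}.\tag{5.2}$$

In particular $r_n\to0$. Let $j_1$ be the first index with $r_{j_1}\le\rho$, so that $r_{j_1}>\rho/2$. Define $F_0=\{|X_{j_1}|>\eta r_{j_1}\}$.

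If $|X_j|\ge\varepsilon/3$, then (A1) and $a_j\le\rho_1$ give

$$|X_{j+1}|\le|X_j|+a_j\frac{\langle X_j,b(X_j,\xi_j)\rangle}{|X_j|}+\frac{a_j^2B^2}{2|X_j|}\le|X_j|-\frac{\mu a_j}{2}+a_jd_j.$$

Here $d_j=\langle X_j/|X_j|,\,b(X_j,\xi_j)-\bar b(X_j)\rangle$, with $d_j=0$ if $X_j=0$. These are martingale differences bounded by $2B$.

Suppose that all partial sums of $a_jd_j$ over $j<j_1$ have modulus at most $\varepsilon/6$. Sum the last display from just after the last visit to $\{|x|<\varepsilon/3\}$ up to time $j_1$, or from time $0$ if there is no visit. Since $Ba_j\le\varepsilon/3$ and $\sum_{j<j_1}a_j\ge2D/\mu$, we get $|X_{j_1}|\le\varepsilon\le\eta r_{j_1}$. The maximal Azuma inequality now gives

$$P(F_0)\le2\exp\Big(-\frac{\varepsilon^2}{288B^2r_0\rho_1\gamma^*}\Big)\le2e^{-\lambda'/\gamma^*},\qquad\gamma^*=\max_{j<j_1}\gamma_j.\tag{5.3}$$

For $j\ge j_1$ let $F_j$ be as in Lemma 5, and let $F_j=\emptyset$ for $0<j<j_1$. We claim that

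$$|X_n|\le C\Big(r_n+\sum_{j\le n}r_jI_{F_j}\Big),\tag{5.4}$$

with $C$ independent of the $\gamma_j$. If $n<j_1$ or $F_0$ occurs, this follows from $|X_n|\le D$. Otherwise let $j$ be the last index in $[j_1,n]$ with $|X_j|\le\eta r_j$. Then $|X_n|\le(1+B)r_j$, and either $r_n>\sigma r_j$ or $F_j$ occurs. This proves the claim.

*Part 2. Proof of (a).* Take $\gamma_j=\lambda/\log((j+n_0)/p)$. Both $\gamma_j$ and $a_j$ are nonincreasing. For large $n_0$, chosen independently of $p$, Lemma 5 and (5.3) give

$$\sum_jP(F_j)\le2\sum_{j\ge0}\Big(\frac{p}{j+n_0}\Big)^{\lambda'/\lambda}\le p.$$

Now use (5.4), (5.2) and $\sum_{j<n}\gamma_j\ge n\gamma_n$.

*Part 3. Proof of (b).* Let $n_0\ge\max(1,\lambda/\bar\gamma)$, and write $\tilde s=\min(s,\rho_1)$. Take $a_j=a(r_j)$, where

$$a(s)=\frac{\lambda\tilde s}{n_0+\log^+(\tilde s/\delta)}.$$

These gains have the form (5.1). They are nonincreasing because $a(\cdot)$ is nondecreasing. Let $n$ be the first index with $r_n\le\delta$, and put $\ell=\log(1/\delta)$. Then

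$$n\le\int_{\delta/2}^{r_0}\frac{ds}{a(s)}=\frac{\ell^2}{2\lambda}+O(\ell).$$

We have $e^{-\lambda'/\gamma_i}\le\delta/\tilde r_i$. Also $\tilde r_i\ge\sigma\rho_1r_j/r_0$ when $r_i>\sigma r_j$, and $\tilde r_i=\rho_1$ when $i<j_1$. Lemma 5 and (5.3) therefore give $r_jP(F_j)=O(\delta)$ uniformly in $j$. By (5.4), $E_x|X_n|=O(\ell^2\delta)$. Apply this construction with $\delta/\ell^3$ in place of $\delta$. Q.E.D.

## VI. The Lower Bounds

With $m,q,s_0$ as in Lemma 2, put

$$A=1+2B/m,\qquad\kappa_1=2\log A\,\log(1/q).$$

Say that the iterate is *stranded* at step $j$ on the event $\Omega_j=\{|X_j|>2Br_j\}$. Since $|X_{j+1}-X_j|\le Ba_j$, these events increase with $j$. On $\Omega_j$ we have $|X_n|>Br_j$ for all $n\ge j$.

We first treat sequences that do not skip scales, in the sense that

$$r_0>\rho_0,\qquad r_j\le Ar_{j+1}\ \text{ whenever }r_{j+1}\le\rho_0.\tag{6.1}$$

**Lemma 6.** *Fix $\rho_0\in(0,s_0]$, $\bar p\in(0,1)$ and $\lambda$. Suppose that one of the following holds:*

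*(i) $\lambda\ge\kappa_1$;*

*(ii) $\lambda>\kappa$ and the gains are nonincreasing;*

*(iii) $\lambda>\kappa$ and $K$ is non-obtuse.*

*Let $r_0>\dots>r_n>0$ satisfy (6.1), put $\ell=\log(1/r_n)$, and suppose $P_x(\Omega_n)\le p$ with $0<p\le\bar p$. Then*

$$\lambda n\ge(1-o(1))\,\ell\log(\ell/p).\tag{6.2}$$

*If also $E_x|X_n|\le2Br_n$, then*

$$\lambda n\ge(1-o(1))\,\ell^2/2.\tag{6.3}$$

*Here $o(1)\to0$ as $\ell\to\infty$, uniformly in $n$, $p$, $x$ and the gains.*

**Proof.** *Part 1. Reduction to an estimate at one scale.* Constants $C$ below may change from line to line, but do not depend on $n$, $p$, $x$ or the gains. Let $\nu(dR)=dR/R$. For $R\in[r_n,\rho_0]$, let $j(R)$ be the first index with $r_j\le R$. By (6.1),

$$R/A<r_{j(R)}\le R.$$

In each case we will find a constant $W>1$, a Borel set $\mathcal E\subset[Wr_n,\rho_0]$ with $\nu(\mathcal E)\ge\ell-C$, and a function $f\ge0$ such that

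$$\int_{\mathcal E}f\,d\nu\le\lambda n,\qquad P(\Omega_{j(R/W)}\mid\mathcal F_{j(R)})\ge C^{-1}e^{-f(R)}\quad(R\in\mathcal E).\tag{6.4}$$

Suppose this has been done. For fixed $R\in[1,W)$, the scales $RW^k\in\mathcal E$, $k\in\mathbb Z$, use disjoint blocks of steps. Conditioning successively gives

$$1-p\le\exp\Big(-C^{-1}\sum_{k:\,RW^k\in\mathcal E}e^{-f(RW^k)}\Big).$$

Take logarithms and integrate over $[1,W)$ with respect to $\nu$. Since $-\log(1-p)\le p/(1-\bar p)$, we obtain

$$\int_{\mathcal E}e^{-f}\,d\nu\le Cp.\tag{6.5}$$

Jensen's inequality gives $\lambda n\ge\nu(\mathcal E)\log[\nu(\mathcal E)/(Cp)]$, which implies (6.2).

On $\Omega_{j(R/W)}$ we have $|X_n|\ge BR/(AW)$. Under the additional hypothesis, (6.4) therefore gives $f(R)\ge\log(R/r_n)-C$ on $\mathcal E$. Since $\mathcal E\subset[r_n,1]$, integration yields $\lambda n\ge\nu(\mathcal E)^2/2-C\ell$. This implies (6.3).

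*Part 2. Case (i).* Take $W=A^2$ and $\mathcal E=[A^2r_n,\rho_0]$. For $R\in\mathcal E$, let $i=j(R)$ and $j=j(R/A^2)$. Then $r_i>Ar_j$. So $s=r_i-r_j$ satisfies $s\le s_0$ and $ms>2Br_j$. The number of steps from $i$ to $j$ is

$$Z(R)=\#\{l<n:\ R/A^2<r_l\le R\},$$

and $\int Z\,d\nu\le2n\log A$. Lemma 2 gives (6.4) with $f=Z\log(1/q)$. In particular, for any gains under consideration,

$$\int_{A^2r_n}^{\rho_0}q^{Z(R)}\,\nu(dR)\le C.\tag{6.6}$$

*Part 3. The change of measure.* For the other two cases, fix $\lambda'\in(\kappa,\lambda)$ and take $v$ from Lemma 4 for $\lambda'$. Extend it by $v(t)=\bar v$ for $t<0$, and define

$$S(R)=\sum_{l<n}L\big(v(1-r_l/R)\big).$$

The substitution $t=1-r_l/R$ turns $dR/R$ into $dt/(1-t)$. Hence, whatever the gains,

$$\int_0^\infty S\,d\nu=nJ(v)\le\lambda'n.\tag{6.7}$$

We also use the entropy inequality: if $Q$ has relative entropy $\mathcal H$ with respect to $P$, then $Q(F)\log(1/P(F))\le\mathcal H+\log2$ for every event $F$. Thus

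$$Q(F)\ge\lambda'/\lambda\quad\Longrightarrow\quad P(F)\ge\exp[-(\lambda/\lambda')(\mathcal H+\log2)].\tag{6.8}$$

For a given $R$, write $t_l=1-r_l/R$ and $\Delta_l=a_l/R$.

*Part 4. Case (ii).* Put $\sigma=m_1/(8B)$ and $T=1-\sigma$. Take $h$ from Lemma 1 with $C=2B$ and $\varepsilon=m_1/8$. Let $h_1\le h$ be a small constant, fixed below. Let $\mathcal E$ consist of those

$$R\in[r_n/\sigma,\ \min(h_1,\rho_0/A^2)]$$

for which $a_{j(R)-1}\le h_1R$.

If $R$ lies in this interval but not in $\mathcal E$, monotonicity gives $a_l>h_1R$ whenever $r_l>R$. Then $Z(A^2R)\le1+A^2/h_1$. By (6.6), such $R$ form a set of bounded $\nu$-measure. Thus $\nu(\mathcal E)\ge\ell-C$.

Fix $R\in\mathcal E$, put $i=j(R)$ and $k=j(\sigma R)$, and condition on $\mathcal F_i$. On $\Omega_i$ there is nothing to prove. Otherwise $y=X_i/R$ has norm at most $2B$. By (4.1), we can choose $w\in\{\bar v,v\}$ with $|\phi(1;y,w)|\ge m_1$. Then $|\phi(T;y,w)|\ge7m_1/8$.

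Under $Q$, let the $\xi_l$, $i\le l<k$, be independent and tilted so that $\zeta_l$ has mean $w(t_l)$. The relative entropy is at most $S(R)$.

We have $t_i\le h_1$ and $\Delta_l\le h_1$. Insert a step of zero velocity on $[0,t_i)$, and let $u=b(X_l,\xi_l)$ on $[t_l,t_{l+1})$. Since $|X_l|\le3BR$ and $w$ has a bounded number of jumps,

$$\|u-w\|_T\le Ch_1+\max_{i\le j<k}\Big|\sum_{l=i}^{j}\Delta_l(\zeta_l-w(t_l))\Big|,$$

where this $C$ does not depend on $h_1$. Under $Q$ the sum is a martingale with second moment at most $B^2h_1$. For small $h_1$, Kolmogorov's inequality gives $Q\{\|u-w\|_T\le h\}\ge\lambda'/\lambda$. On this event, Lemma 1 gives, again for small $h_1$,

$$|X_k|/R\ge3m_1/4-Bh_1>m_1/4=2B\sigma.$$

So $\Omega_k$ occurs. Now (6.7) and (6.8) give (6.4) with $W=1/\sigma$ and $f=(\lambda/\lambda')S$.

*Part 5. A linear minorant in case (iii).* Lemma 1 does not apply to long steps, so we replace it by a linear inequality. We construct a step function $c(\cdot)$ on $(-\infty,1)$ with $|c|\le1$, which vanishes for $t<0$ and takes values in $\operatorname{int}K$ for $t\ge0$, such that

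$$t\mapsto\langle c(t),y\rangle\text{ is nondecreasing for each }y\in K,\qquad m_2:=\int_0^1\langle c,v\rangle\,dt>0.\tag{6.9}$$

The construction uses the sign structure familiar from the reflection map of Harrison and Reiman [10]. For $I\subset\{1,\dots,d\}$, let $P_I$ be the orthogonal projection onto $\{y:\langle e_s,y\rangle=0,\ s\in I\}$. The Gram matrix of $(e_s)_{s\in I}$ is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. For $c\in K$ it follows that

$$c-P_Ic=\sum_{s\in I}\beta_se_s\qquad\text{with all }\beta_s\ge0.$$

Taking inner products with the $e_t$, $t\notin I$, and with points of $K$, we get

$$P_Ic\in K,\qquad\langle c-P_Ic,y\rangle\ge0\quad(y\in K).\tag{6.10}$$

The choice $I=\{1,\dots,d\}$ shows that $\langle c,y\rangle\ge0$ for all $c,y\in K$.

Choose a large integer $n_1$ such that $v$ is a constant $v_i$ on each $[i/n_1,(i+1)/n_1)$. Set $y_0=0$ and $y_{i+1}=\Pi_K(y_i+v_i/n_1)$. By Lemma 1 and (4.1) with $y=0$, we may assume $y_{n_1}\ne0$.

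Let $I_i$ be the set of constraints active at $y_{i+1}$, so that $y_{i+1}=P_{I_i}(y_i+v_i/n_1)$. Define backwards $c_{n_1}=y_{n_1}$ and $c_i=P_{I_i}c_{i+1}$. Then

$$\langle c_{i+1},y_{i+1}\rangle=\langle c_i,y_i\rangle+\frac{\langle c_i,v_i\rangle}{n_1},\qquad\text{so}\qquad\frac1{n_1}\sum_{i<n_1}\langle c_i,v_i\rangle=|y_{n_1}|^2>0.$$

Add the same small vector of $\operatorname{int}K$ to all the $c_i$, and scale them by a common factor so that $|c_i|\le1$. Set $c(t)=c_i$ on $[i/n_1,(i+1)/n_1)$. By (6.10), this function satisfies (6.9).

*Part 6. Completion of case (iii).* Put $g=\langle c,v\rangle$ and $\sigma=m_2/(8B)$. Let $h_1$ be a small constant, and let

$$R\in[r_n/\sigma,\ \min(h_1,\rho_0/A)],\qquad i=j(AR),\qquad k=j(\sigma R).$$

Then $1-A\le t_i<0$ and $1-\sigma\le t_k<1$. Condition on $\mathcal F_i$ and assume that $\Omega_i$ has not occurred. Then $|X_l|\le3ABR$ for $i\le l\le k$.

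Call a step $l\in[i,k)$ *long* if $\Delta_l>h_1$. There are at most $A/h_1$ long steps. For each, let $\tau_l$ maximize $g$ on $[t_l,t_{l+1})$. For the other steps, put $\tau_l=t_l$. Since $g$ is a fixed step function with $|g|\le B$,

$$\sum_l\Delta_lg(\tau_l)\ge\int_{t_i}^{t_k}g\,dt-O(h_1)\ge7m_2/8-O(h_1).\tag{6.11}$$

For small $h_1$, (3.1) applies at every step to every value of $c(\cdot)$; for the value $0$ it is trivial. Thus

$$\langle c(\tau_l),X_{l+1}\rangle\ge\langle c(\tau_l),X_l\rangle+a_l\langle c(\tau_l),b(X_l,\xi_l)\rangle.$$

By (6.9), $\langle c(\tau_i),X_i\rangle\ge0$ and $\langle c(\tau_l),X_l\rangle\ge\langle c(\tau_{l-1}),X_l\rangle$. Summing gives

$$|X_k|/R\ge\sum_l\Delta_l\langle c(\tau_l),\zeta_l\rangle-3\Lambda A^2Bh_1.\tag{6.12}$$

Define a product law $Q$ as follows. At a short step, tilt $\zeta_l$ to mean $v(t_l)$. At a long step, condition on $\langle c(\tau_l),\zeta_l\rangle\ge g(\tau_l)$. The latter event has probability at least some $q_1>0$, because $(c,v)$ takes finitely many values and those of $v$ lie in $\operatorname{int}U$. The relative entropy of $Q$ is therefore at most $S(R)+(A/h_1)\log(1/q_1)$.

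The short steps contribute variance at most $AB^2h_1$ to the sum in (6.12). For small $h_1$, (6.11), (6.12) and Chebyshev's inequality give

$$Q(\Omega_k)\ge Q\{|X_k|>m_2R/4\}\ge\lambda'/\lambda.$$

Apply (6.7) and (6.8), and use $AR$ as the scale variable. We obtain (6.4) with $W=A/\sigma$ and $f(R)=(\lambda/\lambda')S(R/A)$. Q.E.D.

**Theorem 2.** *Assume (A1)–(A3), and fix $x\ne0$. Put $p_0=q/2$ and $\ell=\log(1/\delta)$. As $\delta\to0$, uniformly in $0<p\le p_0$,*

$$N^\downarrow(\delta,p)\sim\frac{\ell\log(\ell/p)}{\kappa},\qquad M^\downarrow(\delta)\sim\frac{\ell^2}{2\kappa}.$$

*For arbitrary positive gains,*

$$N(\delta,p)\ge(1-o(1))\frac{\ell\log(\ell/p)}{\kappa_1},\qquad M(\delta)\ge(1-o(1))\frac{\ell^2}{2\kappa_1}.$$

*If $K$ is non-obtuse, then $N\sim N^\downarrow$ and $M\sim M^\downarrow$.*

**Proof.** If $n$ is of order $\ell\log(\ell/p)$, then $\log((n+n_0)/p)\sim\log(\ell/p)$ uniformly in $p$. The upper bounds therefore follow from Theorem 1 on letting $\lambda\uparrow\kappa$.

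For the lower bounds, suppose $P_x\{|X_n|>\delta\}\le p\le p_0$. Put

$$r_j=\frac{\delta}{2B}+\sum_{i=j}^{n-1}a_i.$$

Then $\Omega_n=\{|X_n|>\delta\}$, so $P_x(\Omega_j)<q$ for every $j$. For $j=0$ this gives $r_0\ge|x|/(2B)$. The one-step case of Lemma 2 gives

$$m\min(a_j,s_0)\le2Br_{j+1}\qquad(j<n).$$

Hence (6.1) holds with $\rho_0=\min(|x|,ms_0)/(4B)$. Apply (6.2), with $\lambda=\kappa_1$ or with $\lambda\downarrow\kappa$ as appropriate.

If $E_x|X_n|\le\delta$, then $P_x\{|X_n|>\delta/p_0\}\le p_0$. Repeat the argument with $\delta/p_0$ in place of $\delta$, and apply (6.3). Q.E.D.

The same constant limits the rate along individual paths.

**Theorem 3.** *Assume (A1)–(A3). For every $x\in G$ and every deterministic sequence of positive gains,*

$$\limsup_{n\to\infty}\frac{\log n}{n}\log|X_n|\ge-\kappa_1\qquad\text{almost surely}.$$

*If the gains are nonincreasing or $K$ is non-obtuse, then $\kappa_1$ can be replaced by $\kappa$. No smaller constant works for all nonincreasing gains.*

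**Proof.** The last assertion follows from Theorem 1(a). Let $\kappa^*$ be $\kappa_1$ or $\kappa$, as appropriate, and put $\omega=\limsup_j j^{-1}\log j\,\log a_j$.

Suppose first that $\omega\ge-\kappa^*$, and take a subsequence realizing this upper limit. By Lemma 2 and the conditional Borel–Cantelli lemma, almost surely $|X_{j+1}|\ge m\min(a_j,s_0)$ for infinitely many $j$ in the subsequence. The conclusion follows.

Otherwise choose $\kappa^*<\lambda<\lambda''<-\omega$. The tail sums $r_j=\sum_{i\ge j}a_i$ satisfy $\log(1/r_j)\ge\lambda''j/\log j$ for large $j$. A stranded path stays a positive distance from $0$, so it suffices to show that $P_x(\bigcup_j\Omega_j)=1$.

If $r_j>Ar_{j+1}$ infinitely often, then $ma_j>2Br_{j+1}$ at those indices, and Lemma 2 gives the claim. If not, (6.1) holds for some fixed $\rho_0$. Were $P_x(\bigcup_j\Omega_j)<1$, (6.2) with a fixed $p$ would give $\lambda n\ge(\lambda''-o(1))n$, which is false. Q.E.D.

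## VII. Remarks

**7.1. The constant for a box.** Let $K=[0,\infty)^d$, with coordinate vectors $e_i$. Consider those $i$ for which the $i$th component of $\zeta_0$ is positive with positive probability. For each, $s\mapsto H(se_i)$ has a unique positive zero $\lambda_i$. Then

$$\kappa=\min_i\Big[-\int_0^{\lambda_i}\frac{H(se_i)}{s}\,ds\Big].\tag{7.1}$$

To prove this, note that $\phi_i(1;0,v)=\max_t\int_t^1v_i$. Rescaling $[t,1]$ to $[0,1]$ shows that $\kappa=\min_i\inf\{J(v):\int_0^1v_i>0\}$. For the omitted coordinates this infimum is infinite. For the others,

$$L(v)\ge\lambda_i(1-t)v_i-H(\lambda_i(1-t)e_i).$$

Dividing by $1-t$ and integrating gives the lower bound in (7.1). Conversely, for $\lambda>\lambda_i$, take $v(t)=\nabla H(\lambda(1-t)e_i)$. Then

$$\int_0^1v_i\,dt=\frac{H(\lambda e_i)}{\lambda}>0,\qquad J(v)=H(\lambda e_i)-\int_0^\lambda\frac{H(se_i)}{s}\,ds.$$

Letting $\lambda\downarrow\lambda_i$ gives the upper bound.

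**7.2. The failure probability.** Some restriction $p\le p_0$ is needed in Theorem 2. Take $G=[0,1]$ and $b(x,\xi)=\xi$, where $\xi=-1$ with probability $2/3$ and $\xi=1$ otherwise. One step of gain $1$ reaches $0$ with probability $2/3$.

The exceptional event in Theorem 1(a) cannot be removed either. If $\sum a_j<\infty$, let $r_j$ be the tail sums, and choose $i<j$ with $Ar_j<r_i\le s_0$. Lemma 2 shows that the iterate is stranded with positive probability. If $\sum a_j=\infty$, then $a_j\ge j^{-2}$ infinitely often, and almost surely $|X_{j+1}|\ge mj^{-2}$ infinitely often.

**7.3. Scope.** The lower bounds concern the last iterate of (1.1) with predetermined gains, and do not limit other uses of the samples. For example, suppose $b$ does not depend on $x$. The ball of radius $\mu$ about $\bar v$ lies in $K^\circ$. By Hoeffding's inequality, the single block projection $\Pi_G(x+\sum_{j<n}\zeta_j)$ equals $\theta$ with probability at least $1-p$ after $n=O(1+\log(1/p))$ samples; compare Shapiro and Homem-de-Mello [11]. Block projections serve in [1] as approximations to (1.1) when each block has small total gain. With one long block, the dependence on $\delta$ in (1.2) disappears.

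Two questions are not settled here. One is whether nonmonotone gains can improve on $\kappa$ when $K$ fails to be non-obtuse. The other is the extension to the correlated noise allowed in [1].
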